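\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Outer}{\textsc{Outer}}
\newcommand{\Inner}{\textsc{Inner}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Matrix Multiplication in Subquadratic Time and Energy:\\ Tight Bounds for Frictionless Mechanical Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valiant showed that idealized classical devices can multiply $n\times n$ matrices in time and energy $\tilde O(n^2)$. We obtain polynomially smaller bounds from two of his assumptions: that masses coast without friction, and that an operation slowed by a factor $r$ costs energy $1/r^2$. The matrices are given in a passive array of cells, and the work is done by small, accurately timed agents that travel between the cells. On a planar array, integer matrices with polylogarithmic-length entries can be multiplied in time and energy $\tilde O(n^{8/5})$, including the serial construction of all the agents. If the agents already exist, $\tilde O(n^{4/3})$ suffices. In a weightless three-dimensional array the bounds are $\tilde O(n^{22/15})$ and $\tilde O(n^{10/9})$. All four exponents are optimal for machines of this kind, even for Boolean multiplication. More generally, we determine their tradeoff between time, energy and number of agents, up to polylogarithmic factors.
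\end{abstract}

\section{Introduction}

Imagine two $n\times n$ matrices laid out on a frictionless table, each bit recorded by the position of a small block, with room beside them for their product. You may build any crew of small mechanical workers that you like. How much time and energy will it take to get the product written down? Quadratic cost looks unavoidable, since $n^2$ entries must be touched. But many entries can be touched at once, and a slow touch costs very little. The more serious obstacle is that the entries are far apart, and something has to carry them.

Valiant~\cite{Val24} described two physical devices, one for integer and one for Boolean matrices, that can be built and run in time and energy $\tilde O(n^2)$. (Tildes hide factors polylogarithmic in $n$.) He also introduced an abstract model in which an operation that takes time $r$ costs energy $r^{-\alpha}$, with $\alpha=2$ for Newtonian mechanics, and obtained time and energy $O(n^{9/5})$ there. As he points out, that model charges nothing for reaching distant memory. He asked how large the savings from physical algorithms can be, and what lower bounds hold. We study the following form of his question.
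\begin{quote}
\emph{Can matrices be multiplied in subquadratic time and energy when the machine has to be built and every bit has to be carried through space? If so, what are the best exponents?}
\end{quote}

We answer it for machines made of $M$ mobile \emph{agents}, each holding $\polylog n$ bits, that work on a passive array in dimension $d\in\{2,3\}$. An agent can operate only on the cell where it stands. To reach another cell it launches itself, coasts, and stops, losing its kinetic energy. Section~\ref{sec:assumptions} gives the model. For $d=3$ it assumes weightlessness.

Write $\beta=2/d$, so that an array of $n^2$ cells has side about $n^\beta$, and let $\omega$ be the exponent of matrix multiplication over $\mathbb Q$. Suppose that
\begin{equation}\label{eq:cond}
\omega<2+\frac{\alpha\beta}{1+\alpha}.
\end{equation}
For every $M\le n^2$ and every polynomially bounded slowdown $r\ge1$, Theorem~\ref{thm:upper} multiplies matrices with $\polylog n$-bit integer entries in
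\[
\text{time }\ T=O\!\left(\frac{r\,n^{2+\beta}}{M}\right)
\qquad\text{and energy }\ E=O\!\left(\frac{n^2}{r^\alpha}\right).
\]
This is what it would cost the agents just to carry $n^2$ numbers across the array at speed $1/r$. Theorem~\ref{thm:lower} shows that no algorithm in the model does better by more than polylogarithmic factors, and that having more than $n^2$ agents does not help.

Call $T+E$ the \emph{running cost}, and call $M+T+E$ the \emph{total cost}. Up to polylogarithmic factors, the latter pays for building the agents one after another and using them once. The optimal costs are as follows (Corollary~\ref{cor:exp}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cc|cc|c}
$\alpha$ & $d$ & total cost & running cost & condition~\eqref{eq:cond}\\ \hline
2 & 2 & $\tilde\Theta(n^{8/5})$ & $\tilde\Theta(n^{4/3})$ & $\omega<8/3$\\
2 & 3 & $\tilde\Theta(n^{22/15})$ & $\tilde\Theta(n^{10/9})$ & $\omega<22/9$\\
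1 & 2 & $\tilde\Theta(n^{5/3})$ & $\tilde\Theta(n^{3/2})$ & $\omega<5/2$\\
1 & 3 & $\tilde\Theta(n^{14/9})$ & $\tilde\Theta(n^{4/3})$ & $\omega<7/3$
\end{tabular}
\end{center}
All four conditions hold. The first three follow from $\omega<2.376$~\cite{CW90}. The last follows from the recent bound $\omega\le 9/4$~\cite{OAI26,ABZ26}, which gives~\eqref{eq:cond} for all $\alpha>1/3$ when $d=2$ and all $\alpha>3/5$ when $d=3$.

Like Valiant's $n^{9/5}$ bound, our bounds take the cells holding the input and output as given. Some such convention is necessary for a subquadratic result. The algorithm works in place, so it receives no other storage for free. If the cells are charged for as well, they add a one-time cost of $\tilde O(n^2)$. For $\alpha=2$, the $\tilde O(n^2)$ budget that buys one product from the devices of~\cite{Val24} then buys the whole apparatus together with $n^{2/3}$ runs in the plane, or $n^{8/9}$ runs in space.

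\section{Related work}

The closest work is~\cite{Val24}. Agents coasting over a frictionless grid of blocks come from its Boolean algorithm. Rates, the exponent $\alpha$, and a unit charge for each process come from its abstract model. Repeating its $n^{9/5}$ calculation with fast matrix multiplication suggests a cost of $n^{3\omega/5+o(1)}$ when distance is ignored. That is below $n^{22/15}$, so our lower bound shows that this total cost cannot be realized by agents who must travel.

Distance has long been studied on processor meshes. Gentleman~\cite{Gen78} showed that planar meshes need time $\Omega(n)$ to multiply matrices, which systolic algorithms match. Stout~\cite{Sto24} used fast matrix multiplication to reach the optimal time $\Theta(n^{2/3})$ on a three-dimensional mesh of $n^2$ processors. These meshes have quadratic construction cost. Slowing them down uniformly, with $\alpha=2$, gives running cost $O(n^{5/3})$ in the plane and $O(n^{4/3})$ in space. Those are the best distance-respecting bounds that we know how to read off from earlier work, and we lower them to $n^{4/3}$ and $n^{10/9}$.

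Our recursion borrows from this literature. Handing batches of subproblems to subcubes is the approach of Stout. Mixing sequential and parallel levels of recursion is as in Ballard et al.~\cite{BDHLS12}. Making a bilinear algorithm run in place, by transforming the operands and later restoring them, is the technique of Dumas and Grenet~\cite{DG24}. What we add is an implementation with a constant number of launches per word moved, and a schedule of speeds under which the top level dominates both time and energy.

Bingham and Greenstreet~\cite{BG08} gave matching energy--time bounds for sorting, addition and integer multiplication in circuits whose elements can trade speed for energy. Other models charge energy in proportion to the distance that information moves~\cite{ACR88,Gro15,GBB22}. In particular, Gianinazzi et al.~\cite{GBB22} show that this distance is $\Theta(n^3)$ for matrix multiplication on a planar grid, using a permutation matrix for the lower bound. A coasting mass pays for speed and not for distance, so we need to prove that many carriers are \emph{fast}. We combine the classical cyclic-shift and crossing-sequence arguments~\cite{Vui83,Hen65} with cuts that move over time.

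Finally, computing with coasting masses goes back at least to the billiard-ball computer of Fredkin and Toffoli~\cite{FT82}. That machine relies on elastic collisions and reversible logic. Ours uses neither.

\section{Sources of the Savings}

Three observations drive the algorithm.
\begin{itemize}
\item \textbf{A long trip needs only one push.} On a mesh, a word that travels $\ell$ cells is handled $\ell$ times. An agent carrying the word at the same speed pays once.

\item \textbf{Small subproblems can afford to be slow.} Going down one level of a recursion on $q\times q$ blocks multiplies the total amount of data by some factor $\rho$, and divides the distances by $q^\beta$. Suppose that we also slow down by a factor $\sigma$. Then the time spent on the level is multiplied by $\rho\sigma/q^\beta$, and the energy by $\rho/\sigma^\alpha$. Condition~\eqref{eq:cond} lets us make both ratios less than one.

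\item \textbf{The machine can be smaller than the matrix.} A swarm of far fewer than $n^2$ agents can work through the array one tile at a time, using the matrices themselves as scratch space. This is what makes the construction cost subquadratic.
\end{itemize}

\section{Physical Assumptions}\label{sec:assumptions}

We first define the model to which the theorems refer, and then describe the idealizations behind it. Throughout, $d\in\{2,3\}$ and $\alpha\in(0,2]$ are fixed, $\beta=2/d$, and $n$ is sufficiently large. Distances are in the $\ell_\infty$ norm.

\subsection{Cells and Agents}

Space is the lattice $\mathbb Z^d$ of \emph{cells}. There are $M$ \emph{agents}. The contents of a cell and the state of an agent each have at most $\Lambda$ bits, where $\log n\le\Lambda\le\polylog n$. Cells never change on their own. Each entry of the inputs $A,B$ and of the output $C$ is assigned to one cell, with at most $\Lambda$ entries per cell. We call this assignment the \emph{layout}. The initial contents of a cell depend only on the input entries assigned to it, and each output entry is read from the final contents of its cell. The layout and the agents' initial positions and states do not depend on the input.

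Starting at time $0$, each agent takes steps one after another until it halts. Its state determines the next step, including a positive integer \emph{rate} $r$. There are two kinds of step.
\begin{itemize}
\item An \emph{operation} replaces the agent's state and the contents of its current cell by a function of the two. It takes time $r$ and energy $r^{-\alpha}$.
\item A \emph{flight} of length $\ell\ge1$ moves the agent $\ell$ cells parallel to an axis, at speed $1/r$. It takes time $\ell r$ and energy $r^{-\alpha}$. No cell is read or written, and the new state is a function of the old one.
\end{itemize}
Agents are unit cubes and must never overlap, so no two access a cell at once. The time $T$ is the time by which all agents have halted, and the energy $E$ is the sum over all steps. In our algorithm, all of the functions above are computed by a Boolean circuit of size $\polylog n$. In the lower bound they are arbitrary, and may also depend on the place and the time.

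\subsection{Classical Mechanics}

The cost of an operation is the assumption of~\cite[Section 7]{Val24}, except that an agent may change its rate between steps. Our algorithm uses only $O(\log n)$ different rates. For $\alpha=2$, the assumption says that a mechanism run $r$ times more slowly needs $r^2$ times less energy. The cost of a flight is then the kinetic energy of the launch, none of which is recovered on stopping. A physical agent has polylogarithmic size and mass, and evaluates its circuit gate by gate. This changes time and energy by polylogarithmic factors.

Agents push against a fixed frame, and each cell keeps its bits clear of the lanes along which they coast. For $d=2$ this is a horizontal frictionless grid, as in~\cite[Section 6]{Val24}. For $d=3$ we make the further assumption that the apparatus is weightless, so that all three directions are alike.

We do not use divisible material, light, or analog measurement. On the other hand, Valiant's integer device does not need slowed-down logic, so its assumptions and ours are incomparable. Like his Boolean algorithm and abstract model, our model ignores thermal noise. It stops being realistic when the energy of a step approaches the thermal scale~\cite{Lan61}.

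\subsection{Precision and Fabrication}

A flight is ended by a timer, so the agent does not pay to count the cells that it passes. For each rate $r$ in use, the agent has timers of durations $r,2r,4r,\ldots$, each of which is one idle operation. It runs those selected by the binary digits of $\ell$, one after another, at cost at most $\sum_i(2^ir)^{-\alpha}=O(r^{-\alpha})$. We assume that speeds and durations can be calibrated to inverse-polynomial accuracy when an agent is made.

We use the fabrication cost of~\cite[Section 4.1]{Val24}: a part of size $b$ and tolerance $\epsilon$ takes time and energy $O(b+\log(1/\epsilon))$. An agent has $\polylog n$ parts, so building $M$ agents serially takes time and energy $\tilde O(M)$. Each finished agent waits for the common start with one idle operation. This is the reason for defining the total cost as $M+T+E$.

\section{Integer Matrix Multiplication}\label{sec:upper}

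Let $n$ be a power of two, padding with zeros if necessary. Cell $(i,j)$ of the array, for $0\le i,j<n$, holds three $w$-bit words $A_{i,j},B_{i,j},C_{i,j}$, where $\log_2 n\le w\le\polylog n$. We assume that there is no overflow: the entries of $A$, $B$ and $AB$ have absolute value less than $2^{w-2}$.

The \emph{standard layout} places these cells as follows. Interleave the binary digits of $i$ and $j$, least significant first, and deal the resulting digits in turn to the $d$ coordinates. For $d=2$ this is the usual square array. For $d=3$ it is a box with sides $\Theta(n^{2/3})$. The property we need is that, if $N\le n$ is a power of $8$, each aligned $N\times N$ block fills an aligned cube of side $N^\beta$, and is itself in standard layout within that cube. (We say ``cube'' also when $d=2$.)

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:cond}. For all integers $1\le M\le n^2$ and $1\le r\le n^{O(1)}$, there is a deterministic algorithm with at most $M$ agents that multiplies integer matrices given as above in time $O(r\,n^{2+\beta}/M)$ and energy $O(n^2/r^\alpha)$. It writes only to the cells of the array, and it restores $A$ and $B$.
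\end{theorem}

We describe the algorithm, checking correctness as we go, and then count its cost.

\subsection{The Bilinear Identity}

We use two standard facts~\cite[Chapter 15]{BCS97}. The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$. For each $\tau>\omega$ and all large $q$, multiplication of $q\times q$ matrices has rank at most $q^\tau$ over $\mathbb Q$.

By~\eqref{eq:cond}, we can fix $\tau>\omega$ with $(\tau-2)(1+1/\alpha)<\beta$. Let $q$ be a sufficiently large constant power of $8$, and set
\[
Q=q^2,\qquad \rho=\lceil q^{\tau-2}\rceil,\qquad R=\rho Q,\qquad \sigma=(2\rho)^{1/\alpha}.
\]
For large $q$ we have $(2\rho)^{1+1/\alpha}\le q^\beta$, and therefore
\begin{equation}\label{eq:ratios}
\frac{\rho\sigma}{q^\beta}\le\frac12,\qquad \frac{\rho}{\sigma^\alpha}=\frac12 .
\end{equation}

View a matrix $X$ that is cut into $q\times q$ blocks as a vector $(X_1,\ldots,X_Q)$ of blocks, with $X_1$ the block at the origin. Since $R\ge q^\tau$, there are vectors $\mathbf a_m,\mathbf b_m,\mathbf c_m\in\mathbb Q^Q$, some possibly zero, such that
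\begin{equation}\label{eq:bilinear}
(XY)_e=\sum_{m=1}^R \mathbf c_m(e)\,(\mathbf a_m\cdot X)(\mathbf b_m\cdot Y)\qquad(e=1,\ldots,Q).
\end{equation}
Fix a prime $p$ with $2^{w-1}<p<2^w$. For large $n$ it exceeds every denominator in~\eqref{eq:bilinear}, so the identity holds over $\F_p$. A residue fits in one word, and the entries of $A$, $B$ and $AB$ are determined by their residues. It therefore suffices to multiply over $\F_p$.

\subsection{The Swarm}

Let $k$ be the largest integer with $q^k\le n$, and let $h\le k$ be the largest integer with $q^{2h}\le M$. Put $L_j=q^{\beta j}$ and $Z_j=\{0,\ldots,L_j-1\}^d$. The cube $Z_j$ holds the leading $q^j\times q^j$ blocks of the three matrices.

We use $M_0=q^{2h}=\Theta(M)$ agents, one in each cell of $Z_h$. That cell is the agent's \emph{home}, and its coordinates are part of the agent's state. At any moment, all agents take the same kind of step at the same rate, and all flights have the same direction and length. The swarm thus moves as a rigid cube, and \emph{no two agents ever overlap}. Translating the swarm by any vector takes at most $d$ flights.

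\begin{lemma}[Sweeps]\label{lem:sweep}
Let $h\le j\le k$. Consider $O(1)$ distinct aligned cubes of side $L_j$ in the array, all within distance $O(L_j)$ of the origin. Each offset in $Z_j$ selects one cell from each cube. Let $f$ be a map on the contents of such tuples of cells, computed by a circuit of size $\polylog n$. The swarm can apply $f$ at every offset and return home using $O(q^{2j}/M_0)$ steps per agent, with all flights of length $O(L_j)$.
\end{lemma}

\begin{proof}
Cut each cube into $q^{2j}/M_0$ translates of $Z_h$, which we call tiles. For each tile position, the swarm visits that tile in each of the cubes, and every agent reads the cell on which it lands. Each agent now holds one complete tuple, and evaluates $f$ on it. The swarm then visits the same tiles again to write the results. This takes $O(1)$ steps per tile position, and all tiles are within distance $O(L_j)$ of the origin.
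\end{proof}

\subsection{Subproblems That Fit in the Swarm}

For $0\le j\le h$, divide the swarm into aligned cubes of side $L_j$, called \emph{teams}. The procedure $\Inner(j)$ starts and ends with the swarm at home, and may overwrite the home cells. At the start each agent holds two elements of $\F_p$ in its state, so that each team holds a pair $X,Y$ of $q^j\times q^j$ matrices in standard layout. At the end each agent holds its entry of its team's product $XY$.

The procedure $\Inner(0)$ is a single multiplication. For $j\ge1$, each team consists of $Q$ subteams of side $L_{j-1}$, and subteam $e$ holds $X_e$ and $Y_e$. The \emph{partners} of an agent are the $Q$ agents of its team, itself included, that have the same offset within their subteams.

In an \emph{exchange}, every agent learns one chosen value from each of its partners. First, each agent writes its value in its home cell. Then, for each of the $O(1)$ vectors
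\[
\delta\in L_{j-1}\cdot\{-(q^\beta-1),\ldots,q^\beta-1\}^d,
\]
the swarm moves by $\delta$, reads, and moves back. An agent keeps what it reads if the cell is the home of a partner, which it can tell from $\delta$ and its own coordinates. Every partner's home is visited. An exchange takes $O(1)$ steps, with flights of length $O(L_j)$.

The procedure $\Inner(j)$ is as follows.
\begin{itemize}
\item Exchange the entries of $X$, and then those of $Y$. Each agent sets an accumulator to zero.
\item For $g=0,\ldots,\rho-1$:
\begin{enumerate}
\item The agents of subteam $e$ compute their entries of $\mathbf a_m\cdot X$ and $\mathbf b_m\cdot Y$, where $m=gQ+e$.
\item Call $\Inner(j-1)$ on these values. Subteam $e$ now holds $P_m=(\mathbf a_m\cdot X)(\mathbf b_m\cdot Y)$.
\item Exchange the results. Each agent of subteam $e$ adds its entry of $\sum_{e'=1}^Q\mathbf c_{gQ+e'}(e)P_{gQ+e'}$ to its accumulator.
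\end{enumerate}
\end{itemize}
Each $m\in\{1,\ldots,R\}$ occurs exactly once. By induction and~\eqref{eq:bilinear}, the accumulators of subteam $e$ finish with $(XY)_e$. An agent stores $O(1)$ words for each level of the recursion.

\subsection{Subproblems Larger Than the Swarm}

For $h\le j\le k$, the procedure $\Outer(j)$ performs $C\leftarrow C+AB$ on the three $q^j\times q^j$ matrices currently stored in $Z_j$. It has no other net effect on the array.

In $\Outer(h)$, each agent saves the three words of its home cell in its state. The swarm runs $\Inner(h)$. Each agent then writes the three words back, with its entry of the product added to the third.

For $j>h$, regard the matrices in $Z_j$ as vectors of $Q$ blocks. Their first blocks lie in $Z_{j-1}$. Terms of~\eqref{eq:bilinear} in which one of the three vectors vanishes over $\F_p$ can be skipped. For every other $m$, fix invertible $Q\times Q$ matrices $U_m,V_m,W_m$ over $\F_p$ such that $U_m$ has first row $\mathbf a_m$, $V_m$ has first row $\mathbf b_m$, and $W_m$ has first column $\mathbf c_m$. For each such $m$ in turn, $\Outer(j)$ does the following.
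\begin{enumerate}
\item Replace $(A,B,C)$ by $(U_mA,\ V_mB,\ W_m^{-1}C)$.
\item Call $\Outer(j-1)$.
\item Replace $(A,B,C)$ by $(U_m^{-1}A,\ V_m^{-1}B,\ W_mC)$.
\end{enumerate}
Steps 1 and 3 are sweeps over the $Q$ subcubes of $Z_j$. By induction, Step 2 adds $(\mathbf a_m\cdot A)(\mathbf b_m\cdot B)$ to the first block of $W_m^{-1}C$, where $A,B,C$ denote the values before Step 1. The three steps together therefore restore $A$ and $B$, and add $\mathbf c_m(e)(\mathbf a_m\cdot A)(\mathbf b_m\cdot B)$ to each block $C_e$. Summing over $m$ and using~\eqref{eq:bilinear} shows that $\Outer(j)$ is correct.

The main program cuts the $n\times n$ matrices into $O(1)$ blocks of size $q^k\times q^k$. One sweep reduces $A$ and $B$ modulo $p$ and clears $C$. For each of the $O(1)$ block products in the schoolbook formula, a sweep swaps the relevant blocks of $A$, $B$ and $C$ into $Z_k$, the swarm runs $\Outer(k)$, and another sweep swaps them back. A final sweep converts the residues to signed integers.

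The sequence of flights does not depend on the data. It is generated by a stack of $O(\log n)$ counters of $O(\log n)$ bits each. Hence the state and the circuit of an agent have size $\polylog n$, as required.

\subsection{Time and Energy}

A step belongs to \emph{level} $j$ if it is issued by $\Outer(j)$ or $\Inner(j)$ itself, and not by a deeper call. The sweeps of the main program belong to level $k$. We run level $k-i$ at rate
\[
\lceil r\sigma^i\rceil\in[r\sigma^i,\,2r\sigma^i].
\]

Each agent takes $O(\rho^{k-j}n^2/M_0)$ steps at level $j$. Indeed, for $j>h$ there are $O(R^{k-j})$ calls to $\Outer(j)$. Each issues $O(q^{2j}/M_0)$ steps by Lemma~\ref{lem:sweep}, and $R^{k-j}q^{2j}=\rho^{k-j}q^{2k}$. For $j\le h$ there are $O(R^{k-h}\rho^{h-j})$ calls at level $j$. Each issues $O(1)$ steps, and $R^{k-h}\rho^{h-j}=\rho^{k-j}q^{2k}/M_0$. The main program adds $O(n^2/M_0)$ steps.

Flights at level $k-i$ have length $O(L_{k-i})=O(n^\beta q^{-\beta i})$. By~\eqref{eq:ratios},
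\begin{align}
T&=O\Big(\sum_{i=0}^k \frac{\rho^in^2}{M_0}\cdot\frac{n^\beta}{q^{\beta i}}\cdot r\sigma^i\Big)
 =O\Big(\frac{r\,n^{2+\beta}}{M}\sum_{i=0}^k\Big(\frac{\rho\sigma}{q^\beta}\Big)^i\Big)
 =O\Big(\frac{r\,n^{2+\beta}}{M}\Big),\label{eq:time}\\
E&=O\Big(\sum_{i=0}^k \rho^in^2\cdot(r\sigma^i)^{-\alpha}\Big)
 =O\Big(\frac{n^2}{r^\alpha}\sum_{i=0}^k\Big(\frac{\rho}{\sigma^\alpha}\Big)^i\Big)
 =O\Big(\frac{n^2}{r^\alpha}\Big).\label{eq:energy}
\end{align}
This completes the proof of Theorem~\ref{thm:upper}.\qed

\medskip
Besides the agents, only a little floor has to be built. The swarm overhangs the array only during exchanges, when it stays within $[-L_h,2L_h)^d$. So at most $3^dM$ blank cells are needed, and their cost is absorbed in that of the agents.

\paragraph{Practical Feasibility:} The identities that satisfy~\eqref{eq:cond} have enormous constants, but they are not needed to beat quadratic cost. The sums in~\eqref{eq:time} and~\eqref{eq:energy} are valid for any identity with at most $\rho q^2$ products and any $\sigma\ge1$. Three levels of Strassen's algorithm~\cite{Str69} give $q=8$ and $\rho=6$, since $343\le6\cdot64$. With $\alpha=2$ and $\sigma=\sqrt6$, the sums give $T=O(r\,n^{2+(\log_26)/2}/M)$ and $E=O(n^2r^{-2}\log n)$. Balancing $M$, $T$ and $E$ yields total cost $\tilde O(n^{(6+\log_26)/5})=O(n^{1.72})$, even on a planar table.

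\section{Boolean Matrix Multiplication and a Matching Lower Bound}\label{sec:lower}

The Boolean product of two $0/1$ matrices is obtained from their integer product by one more sweep, which replaces each positive entry by $1$. Theorem~\ref{thm:upper}, with $w=\log_2n+3$, therefore covers Boolean multiplication. We now show that it is optimal for both problems. Condition~\eqref{eq:cond} is not needed for this.

\begin{theorem}\label{thm:lower}
Consider an algorithm in the model of Section~\ref{sec:assumptions}, with any fixed layout, for the Boolean or the integer product of $n\times n$ matrices with entries in $\{0,1\}$. Its rules may be chosen at random, provided that it is correct on each input with probability at least $1/2$. Suppose that it always uses at most $M$ agents, time $T\le n^{O(1)}$, and energy $E$. Let
\[
\mu=\min(M,n^2),\qquad v_*=\frac{n^{2+\beta}}{\mu T}.
\]
Then some run contains a set of $\tilde\Omega(n^2)$ flights, of total length $\tilde\Omega(n^{2+\beta})$, each with speed $\tilde\Omega(v_*)$. Consequently,
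\[
T=\tilde\Omega\big(n^{2+\beta}/\mu\big)\qquad\text{and}\qquad E\,(\mu T)^\alpha=\tilde\Omega\big(n^{2+\alpha(2+\beta)}\big).
\]
\end{theorem}

We first find many input bits that must be copied to distant cells. We then surround their destinations by a region that shrinks at a steady speed. The bits have to get into this region, and only a flight that is faster than the boundary can enter it.

\subsection{Many Bits Must Travel Far}

Let $K$ be the largest even integer with $\Lambda(16K)^d\le n^2/2$. Then $K=\tilde\Omega(n^\beta)$ and $K\le n$.

\begin{lemma}\label{lem:far}
One of the two factors can be fixed to a permutation matrix so that the following holds. There is a set $S$ of $\Omega(n^2)$ entries of the other factor, each of which is copied by the multiplication to its own entry of $C$. Call the cells of the entries in $S$ \emph{sources}, and the cells of their copies \emph{targets}. Every source is at distance at least $K$ from every target.
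\end{lemma}

\begin{proof}
Identify entries with their cells, and choose indices $i,j,i',j',a,b$ independently and uniformly. At most $\Lambda(16K)^d\le n^2/2$ entries of $C$ lie at distance less than $8K$ from a given cell. So $\dist(C_{i,j},C_{i',j'})\ge8K$ with probability at least $1/2$. In that event, one of the four legs of the path
\[
C_{i,j},\quad A_{i,a},\quad C_{i,j'},\quad B_{b,j'},\quad C_{i',j'}
\]
has length at least $2K$. The first two legs have the same distribution, as do the last two. Hence
\[
\Pr[\dist(A_{i,a},C_{i,j})\ge2K]\ge\tfrac18\qquad\text{or}\qquad\Pr[\dist(B_{b,j},C_{i,j})\ge2K]\ge\tfrac18 .
\]
The two cases are symmetric, so assume the first. Averaging over $a-j \bmod n$ gives a shift $s$ such that at least $n^2/8$ of the pairs $(A_{i,j+s},C_{i,j})$ are at distance at least $2K$. Fix $B$ to be the cyclic permutation matrix for which $C_{i,j}=A_{i,j+s}$. This equality holds for both kinds of product.

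Tile $\mathbb Z^d$ with aligned cubes of side $K$, and color each cube red or blue by an independent fair coin. Keep one of the distant pairs if the cube of its input entry is red, while the cube of its output entry and all $3^d-1$ neighboring cubes are blue. These $3^d+1$ cubes are distinct, because the pair is at distance at least $2K$. Each pair is thus kept with probability $2^{-3^d-1}$, and some coloring keeps $\Omega(n^2)$ pairs. Let $S$ consist of their input entries. The cube of a source is red, so it neither equals nor neighbors the cube of any target. This gives the distance bound.
\end{proof}

\subsection{Many Flights Must Be Fast}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:far}, and set the entries of the free factor outside $S$ to zero. The input is now a string $x\in\{0,1\}^S$. By averaging, fix the random choices so that the algorithm is correct on at least $2^{|S|-1}$ strings, and call those strings \emph{good}.

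\paragraph{Moving cuts.} Let $u=K/(2T)$. For a cell $z$ and a time $t\in[0,T]$, define
\[
\phi(z)=\min\{K,\ \dist(z,\text{targets})\},\qquad \psi(z,t)=\phi(z)+ut .
\]
Consider one of the $K/2$ integers $\theta$ with $K/2<\theta\le K$. Say that $(z,t)$ is \emph{inside} if $\psi(z,t)<\theta$. Targets are always inside, and sources never are. A cell that is inside at some time was also inside at all earlier times.

A step \emph{enters} if it starts at a point $(z,t)$ that is not inside and ends at one that is. The \emph{$\theta$-transcript} of a run lists, for each entering step, the cell, the time, and the agent's state at the end of the step.

We claim that the $\theta$-transcript determines every step that starts inside, together with its outcome. We use induction on the starting time, which is an integer. An agent that starts a step at an inside point $(z,t)$ is in one of three situations:
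\begin{itemize}
\item This is its first step. Its position and state are then independent of $x$.
\item Its previous step entered. Its position and state are then in the transcript.
\item Its previous step started inside. That step and its outcome are then known by induction.
\end{itemize}
So we know all the agents that start steps inside at time $t$, and their states. If such a step is an operation at $z$, we also need the contents of $z$. The initial contents do not depend on $x$, since $z$ is not a source. All earlier operations at $z$ started inside, so they are known by induction. This proves the claim.

In particular, the transcript determines the final contents of the targets. For a good string $x$, these contents determine $x$. Distinct good strings therefore have distinct $\theta$-transcripts.

\paragraph{One input that is hard for all cuts.} An inside cell is at distance less than $K$ from a target. An item of a transcript thus has at most $n^2(2K)^d(T+1)2^\Lambda$ possible values. Choose $\lambda=O(\Lambda)$ with $2^\lambda$ larger than this number, and set
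\[
I=\lfloor |S|/(2\lambda)\rfloor=\tilde\Omega(n^2).
\]
Padding with a blank item shows that there are at most $2^{\lambda I}\le2^{|S|/2}$ transcripts with fewer than $I$ items. So at most $(K/2)2^{|S|/2}<2^{|S|-1}$ good strings have such a short transcript for some $\theta$. Fix one of the remaining good strings. Its run has at least $I$ entering steps for each of the $K/2$ values of $\theta$.

\paragraph{Counting flights.} The function $\psi$ increases during an operation, so only flights can enter. The function $\phi$ is $1$-Lipschitz and takes values in $[0,K]$. A flight of length $\ell$ and speed $v$ therefore lowers $\psi$ by at most
\[
\min(\ell,K)-u\ell/v .
\]
It can enter only if $v>u$, and it enters for at most $\min(\ell,K)$ integers $\theta$. Summing over $\theta$ gives
\begin{equation}\label{eq:fast}
\sum_{\text{flights with }v>u}\min(\ell,K)\ \ge\ \frac{IK}{2}.
\end{equation}

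Now let $u'=IK/(4MT)$. Altogether the agents spend time at most $MT$ in flight, so the flights of speed at most $u'$ have total length at most $IK/4$. Removing them from~\eqref{eq:fast} leaves a sum of at least $IK/4$, in which each term is at most $K$. Hence at least $I/4$ flights, of total length at least $IK/4$, have speed greater than
\[
\max(u,u')\ \ge\ \frac{K}{4T}\max\Big(1,\frac IM\Big)=\tilde\Omega(v_*).
\]
No flight has speed greater than $1$, which gives the bound on $T$. A flight at speed $v$ costs energy $v^\alpha$, which gives $E=\tilde\Omega(n^2v_*^\alpha)$.
\end{proof}

\begin{corollary}\label{cor:exp}
Assume~\eqref{eq:cond}. In the model of Section~\ref{sec:assumptions}, the optimal running cost and the optimal total cost of multiplying Boolean matrices, or matrices of $\polylog n$-bit integers, are respectively
\[
\tilde\Theta\Big(n^{\frac{2+\alpha\beta}{1+\alpha}}\Big)\qquad\text{and}\qquad
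\tilde\Theta\Big(n^{\frac{2+2\alpha+\alpha\beta}{1+2\alpha}}\Big).
\]
\end{corollary}

\begin{proof}
For the running cost, apply Theorem~\ref{thm:upper} with $M=n^2$ and $r=\lceil n^{(2-\beta)/(1+\alpha)}\rceil$. For the total cost, take $M=\lceil n^{(2+2\alpha+\alpha\beta)/(1+2\alpha)}\rceil$ and $r=\lceil n^{(2-\beta)/(1+2\alpha)}\rceil$.

For the lower bounds we may assume $T\le n^2$. Using $\mu\le n^2$ and $\mu\le M$ in turn, Theorem~\ref{thm:lower} gives
\[
(T+E)^{1+\alpha}\ge ET^\alpha=\tilde\Omega(n^{2+\alpha\beta}),\qquad
(M+T+E)^{1+2\alpha}\ge E(MT)^\alpha=\tilde\Omega(n^{2+2\alpha+\alpha\beta}).\qedhere
\]
\end{proof}

In both settings of the corollary, each agent spends $O(1)$ energy per product, so it can carry its own supply. Also, $\sigma^{1+\alpha}\le q^\beta$ implies that every rate is $O(n^{2/(1+\alpha)})$. For $\alpha\ge1$ the speeds are therefore $\Omega(1/n)$, which is the range allowed in~\cite[Section 4.2]{Val24}.\footnote{The timers can respect the same limit by measuring long intervals in ticks of duration $n$. This adds energy $\tilde O(MT/n^{1+\alpha})$, which is $\tilde O(T)$ when $\alpha\ge1$.}

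\section{Varying the Physical Model}

Our accounting is pessimistic about braking and optimistic about friction. The following examples change each assumption in turn.

\begin{example}[Perfect Energy Recovery]
Let the agents have unit mass, and suppose that operations are free and that all kinetic energy is recovered on stopping. The energy $E$ supplied to the machine must still be at least the total kinetic energy at every instant. A flight of length $\ell$ and speed $v$ contributes $\ell v/2$ to the time integral of the kinetic energy. The flights of Theorem~\ref{thm:lower} thus give $ET=\tilde\Omega(n^{2+\beta}v_*)$. Since $v_*\ge n^\beta/T$, we get $ET^2=\tilde\Omega(n^{2+2\beta})$. So the running costs $n^{4/3}$ and $n^{10/9}$, which we attain with no recovery at all, remain optimal up to polylogarithmic factors.
\end{example}

\begin{example}[Viscous Drag]
Suppose instead that motion is resisted by a force proportional to speed. An operation at rate $r$ now costs $1/r$, and a flight of length $\ell$ costs $\ell/r$, which dominates its kinetic energy. Since $\omega<8/3\le2+\beta$, we can choose an identity with $\rho\le q^\beta/2$. Run the algorithm of Section~\ref{sec:upper} with $\sigma=1$. The same count of steps gives
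\[
T=O\Big(\frac{r\,n^{2+\beta}}{M}\Big),\qquad
E=O\Big(\sum_{i=0}^k\rho^in^2\cdot\frac{n^\beta}{q^{\beta i}\,r}\Big)=O\Big(\frac{n^{2+\beta}}{r}\Big).
\]
Conversely, the flights of Theorem~\ref{thm:lower} dissipate $\sum\ell v=\tilde\Omega(n^{2+\beta}v_*)$, so $\mu TE=\tilde\Omega(n^{4+2\beta})$. For $d=3$, the optimal running cost is $\tilde\Theta(n^{5/3})$, attained with $M=n^2$ and $r=n$. The optimal total cost is $\tilde\Theta(n^{16/9})$, attained with $M=\lceil n^{16/9}\rceil$ and $r=\lceil n^{8/9}\rceil$. For $d=2$ both costs are $\tilde\Theta(n^2)$. Thus subquadratic cost survives viscous drag in space, but not in the plane.
\end{example}

All of our lower bounds concern machines in which information moves only by being carried, polylogarithmically many bits to a carrier. They do not apply to light, to long rigid rods, or to finely divided material such as that in Valiant's integer device.

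\section{Concluding Thoughts}

For Newtonian agents on a frictionless array, multiplying two matrices costs no more than carrying one across the array, up to polylogarithmic factors. The exponents are set by the dimension of space and by the law relating energy to speed, and further progress on $\omega$ will not change them. We have not determined the optimal costs when $\alpha$ is too small for~\eqref{eq:cond} to be known, nor for products such as $(\min,+)$, to which our bilinear recursion does not apply. It would also be valuable to have equally sharp bounds in a model that admits waves and rigid linkages and accounts for thermal noise.

\end{document}
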